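\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Doubling}{\mathsf{Doubling}}
\newcommand{\im}{\operatorname{im}}
\renewcommand{\epsilon}{\varepsilon}

\title{Quasi-Self-Concordant Optimization by Doubling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the minimization of $\sum_{i=1}^{n}f((Ax-b)_{i})$ subject to $Nx=v$, where $f$ is quasi-self-concordant and $A$ is a tall $n\times d$ matrix. We give a short, self-contained proof of the theorem of [Ene-Nguyen-Vladu, NeurIPS 2025] that $O(d^{1/3}\log n)$ linear system solves per trust-region subproblem suffice. Our subproblem solver starts from Lewis weights and has one update rule: double the weight of every violated coordinate. The Pythagorean theorem shows that no width reduction step is needed. The proof also removes two logarithmic factors from the number of subproblems, and requires no lower bound on the objective.
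\end{abstract}

\section{Introduction}

Quasi-self-concordant (QSC) functions include the losses of logistic regression and of regularized $\ell_{p}$ regression \cite{Bac10,KSJ18,ABS21}. Their second derivative changes by a bounded factor on any interval of bounded length. This allows Newton-type methods to reach high precision without smoothness or strong convexity.

The problem considered in this work is
\begin{equation}
\min_{x\in\R^{d},\,Nx=v}\ h(x):=\sum_{i=1}^{n}f\big((Ax-b)_{i}\big),\label{eq:problem}
\end{equation}
with $f$ QSC, $A\in\R^{n\times d}$, $N\in\R^{m\times d}$, $b\in\R^{n}$, $v\in\R^{m}$ and $n>d$. Ene-Nguyen-Vladu \cite{ENV25} proved that the number of linear system solves can scale with $d^{1/3}$ in place of $n^{1/3}$. They run iteratively reweighted least squares (IRLS) from $\ell_{\infty}$ Lewis weights. Some of these weights are tiny, so their method switches between a multiplicative update and an additive width reduction step, and each has its own analysis. This suggests the following question:
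\begin{center}
\textit{Is one update rule, with one elementary analysis, enough for the $d^{1/3}$ bound?}
\end{center}
We show that it is, and that the rule can simply be doubling.

\subsection{Our contributions}

As in \cite{ENV25}, we count calls to a solver for linear systems in $A^{\top}DA$ or $N(A^{\top}DA)^{+}N^{\top}$, with $D$ diagonal and positive. Like that paper, which inverts $A^{\top}A$, we work with $A$ of full column rank. Appendix~\ref{sec:affine} also covers the rank-deficient case.

\begin{thm}\label{thm:main}
Suppose $f$ is $C$-quasi-self-concordant. Let $x^{*}$ solve Problem~(\ref{eq:problem}), let $x^{(0)}$ be feasible, and put $G_{0}=h(x^{(0)})-h(x^{*})$. Suppose that $\|Ax-Ax^{*}\|_{\infty}\le R$ for every feasible $x$ with $h(x)\le h(x^{(0)})$. Given $x^{(0)}$, $C$, $R$, $\epsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm~\ref{alg:main} finds a feasible $x$ with $h(x)\le h(x^{*})+\epsilon$ by solving
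\[
O\big(1+(1+CR)\log(1+G_{0}/\epsilon)\big)
\]
subproblems, at a cost of $O(d^{1/3}\log n)$ solver calls each. Randomness is used only in a one-time initialization, which takes $O(\log(n/\delta))$ calls.
\end{thm}

\textbf{Comparison to prior works}: The main result of \cite{ENV25}, their Theorem~1.1, has the same cost per subproblem. It allows $O(CR\log(CR)\log^{2}(G_{0}/\epsilon))$ subproblems, where as usual each factor is read as at least $1$, and it takes a lower bound on $h$ as a further input. Its algorithm also starts with a randomized computation of Lewis weights. Theorem~\ref{thm:main} with $\delta=1/\mathrm{poly}(n)$ therefore implies it.

Our proof dispenses with four parts of theirs.
\begin{itemize}
\item The width reduction step is gone, and with it the two cases in the update and in the invariant.
\item The two lower bounds on energy increase, imported there from \cite{EV19,ABS21} and \cite{JLS22}, are replaced by the Pythagorean theorem.
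\item The lemma of \cite{EV19} that bounds a product of update factors in terms of the sum of their square roots is replaced by counting doublings.
\item There are no dual certificates and no nested searches for the value of the subproblem.
\end{itemize}
We use no result from this literature as a black box, not even the computation of Lewis weights. The separate theorem of \cite{ENV25} on $(1+\epsilon)$-approximate regression is neither used nor reproved here.

\subsection{Related work}

Quasi-self-concordance originates in \cite{Bac10}. Newton's method with $\ell_{\infty}$ trust regions was developed for matrix scaling \cite{CMTV17,ALOW17}. In \cite{ABS21} it was applied to QSC losses, with subproblems solved by the width reduction technique of \cite{CKMST11}. The step from $n^{1/3}$ to $d^{1/3}$ through Lewis weights is due to \cite{JLS22}, in the setting of $\ell_{p}$ and $\ell_{\infty}$ regression. For $\ell_{\infty}$, that work applies an accelerated method in the Euclidean norm defined by the weights. Accelerated methods \cite{CJJ20,Doi23} achieve the better exponent $2/3$ in the diameter, but they need an accelerated proximal scheme together with an inner solver and, as noted in \cite{ENV25}, smoothness.

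The closest works to ours are \cite{EV19,ENV25}. From \cite{EV19} we take the ideas of charging the growth of the weights to the growth of the energy, and of averaging only the iterates of small $\ell_{\infty}$ norm. From \cite{ENV25} we take the form of the subproblem and the initialization at Lewis weights. Doubling the weights of violated constraints is familiar from Clarkson's algorithm \cite{Cla95}. Doubling or halving a parameter according to the success of a step is standard in second-order methods, see e.g.\ \cite{NP06}. The new ingredient is the bound on the width in Step~2 of Section~\ref{sec:analysis}.

\subsection{Overview of our approach}

A trust-region step reduces to finding a point of $\ell_{\infty}$ norm (or \emph{width}) $O(1)$ in an affine space, while keeping a quadratic form bounded. We repeatedly solve a weighted least squares problem and double the weight of each coordinate that exceeds $2$ in absolute value. The total weight and the least squares value, called the energy, both stay $O(d)$. Hence each coordinate is violated in fewer than $k=O(\log n)$ rounds.

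It follows that in any block of $k$ consecutive rounds, every coordinate is small at least once. Because we started from Lewis weights, a coordinate can move by at most the square root of the energy gained. So all but $O(d^{1/3})$ blocks consist entirely of iterates of width $O(d^{1/3})$. Averaging over $d^{1/3}$ such blocks dilutes the few violations of each coordinate to $O(1)$.

\section{Preliminaries}

\textbf{Notation}. Products, inequalities and scalar functions act on vectors entry by entry, and a scalar may stand for a constant vector. For $p\in\R_{\ge0}^{n}$ we write $\langle y,z\rangle_{p}=\sum_{i}p_{i}y_{i}z_{i}$ and $\|z\|_{p}^{2}=\langle z,z\rangle_{p}$. The symbols $\|\cdot\|_{1}$ and $\|\cdot\|_{\infty}$ have their usual meaning. Feasible steps change $Ax$ by a vector in
\[
L=\{A\Delta:N\Delta=0\}\subseteq\R^{n},\qquad\dim L\le d.
\]
Our algorithms store each $z\in L$ together with some $\Delta\in\ker N$ such that $z=A\Delta$.

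\textbf{Quasi-self-concordant functions}. We use the one-dimensional notion.
\begin{defn}
A three times differentiable $f:\R\to\R$ is $C$-quasi-self-concordant, where $C>0$, if $|f'''|\le Cf''$ everywhere.
\end{defn}
Such a function is convex. Replacing $f(\cdot)$ by $f(\cdot/C)$, $(A,b)$ by $(CA,Cb)$, and $R$ by $\max\{1,CR\}$ leaves $h$ unchanged. \emph{From now on, $C=1$ and $R\ge1$.}

\textbf{Lewis weights and computation}. We need only the following property of approximate $\ell_{\infty}$ Lewis weights. It is essentially due to \cite{CCLY19}, and we include a proof in Appendix~\ref{sec:lewis}.
\begin{lem}\label{lem:lewis}
With $O(\log(n/\delta))$ solver calls one can compute $w\ge1/n$ such that, with probability at least $1-\delta$,
\[
W:=\|w\|_{1}=O(d)\qquad\text{and}\qquad\|z\|_{\infty}\le\|z\|_{w}\quad\text{for all }z\in L.
\]
\end{lem}
We compute $w$ once, and assume below that it has these properties.

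\textbf{Linear system solver}. For $c\in\R^{n}$ let $V=\{z\in L:\langle c,z\rangle=1\}$. Given $p>0$, three solver calls either show that $V$ is empty or find the minimizer of $\|z\|_{p}$ over $V$. The formula is in Appendix~\ref{sec:affine}.

\textbf{Energy increase}. Let $0<p\le p'$, and let $z,z'$ minimize $\|\cdot\|_{p}$ and $\|\cdot\|_{p'}$ over $V$. Optimality of $z$ gives $\langle z,z'-z\rangle_{p}=0$, so $\|z'\|_{p}^{2}=\|z\|_{p}^{2}+\|z'-z\|_{p}^{2}$. Adding $\|z'\|_{p'-p}^{2}$ to both sides yields
\begin{equation}
\|z'\|_{p'}^{2}-\|z\|_{p}^{2}=\|z'-z\|_{p}^{2}+\|z'\|_{p'-p}^{2}.\label{eq:pyth}
\end{equation}

\section{$\ell_{\infty}$-Regression by Doubling Weights}

In this section we solve the subproblem, an $\ell_{\infty}$-regression over $V$ with an additional quadratic constraint given by a vector $s\in\R_{\ge0}^{n}$.

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{$\Doubling(c,s)$}\label{alg:doubling}
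\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $r^{(0)}=w$, $\rho=\lceil W^{1/3}\rceil$, $k=\lceil\log_{2}(4nW)\rceil$, $T=5\rho k$
\FOR{$t=0,\dots,T-1$}
\STATE $p^{(t)}=Ws+r^{(t)}$; \ $z^{(t)}=\arg\min_{z\in V}\|z\|_{p^{(t)}}$
\STATE $r_{i}^{(t+1)}=2r_{i}^{(t)}$ if $|z_{i}^{(t)}|>2$, and $r_{i}^{(t+1)}=r_{i}^{(t)}$ otherwise
\ENDFOR
\STATE \textbf{return} the average of those $z^{(t)}$ with $\|z^{(t)}\|_{\infty}\le2+\rho$
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg:doubling}. If $V$ is empty, or there is nothing to average, it returns $0$. On every input it thus returns a vector of $L$ after $O(T)=O(d^{1/3}\log n)$ solver calls.

\subsection{Analysis}\label{sec:analysis}

\begin{lem}\label{lem:doubling}
Suppose some $u\in V$ has $\|u\|_{\infty}\le1$ and $\|u\|_{s}\le1$. Then $\Doubling(c,s)$ returns $z\in V$ with $\|z\|_{\infty}\le3$ and $\|z\|_{s}\le2$.
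\end{lem}
\begin{proof}
Define $p^{(T)}$ and $z^{(T)}$ as in Line~3, and let $\cE_{t}=\|z^{(t)}\|_{p^{(t)}}^{2}$ for $0\le t\le T$. By (\ref{eq:pyth}), these energies are nondecreasing.

\emph{Step 1: each coordinate is violated fewer than $k$ times.} Let $J$ be the set of coordinates doubled in round $t$. Keeping only these coordinates on the right of (\ref{eq:pyth}), and using $(\beta-\alpha)^{2}+\beta^{2}\ge\alpha^{2}/2\ge2$ for $|\alpha|\ge2$, we get
\[
\cE_{t+1}-\cE_{t}\ge\sum_{i\in J}r_{i}^{(t)}\Big((z_{i}^{(t+1)}-z_{i}^{(t)})^{2}+(z_{i}^{(t+1)})^{2}\Big)\ge2\sum_{i\in J}r_{i}^{(t)}=2\big(\|r^{(t+1)}\|_{1}-\|r^{(t)}\|_{1}\big).
\]
Summing over rounds, and comparing $z^{(t)}$ with $u$, gives
\[
2\big(\|r^{(t)}\|_{1}-W\big)\le\cE_{t}\le\|u\|_{p^{(t)}}^{2}\le W+\|r^{(t)}\|_{1}.
\]
Hence $\|r^{(t)}\|_{1}\le3W$ and $\cE_{t}\le4W$ for all $t\le T$. A weight doubled $k$ times would be at least $2^{k}/n\ge4W$, which is impossible.

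\emph{Step 2: many iterates have small width.} For $t\le\tau$ we have $z^{(\tau)}-z^{(t)}\in L$ and $p^{(t)}\ge w$. Lemma~\ref{lem:lewis} and (\ref{eq:pyth}) therefore give
\begin{equation}
\|z^{(\tau)}-z^{(t)}\|_{\infty}^{2}\le\|z^{(\tau)}-z^{(t)}\|_{p^{(t)}}^{2}\le\cE_{\tau}-\cE_{t}.\label{eq:move}
\end{equation}
Split the $T$ rounds into $5\rho$ blocks of $k$ consecutive rounds. The energy never exceeds $4W\le4\rho^{3}$, so in at least $\rho$ blocks it grows by at most $\rho^{2}$. Fix such a block and a coordinate $i$. By Step~1, $|z_{i}^{(t)}|\le2$ in some round of the block. By (\ref{eq:move}), $|z_{i}^{(t)}|\le2+\rho$ in every round of the block. This holds for every $i$, so at least $\rho k$ iterates enter the average.

\emph{Step 3: averaging.} Among the averaged iterates, $|z_{i}^{(t)}|$ exceeds $2$ fewer than $k$ times, each time by at most $\rho$. The average $z\in V$ thus has $|z_{i}|\le2+k\rho/(\rho k)=3$. Finally, $W\|z^{(t)}\|_{s}^{2}\le\cE_{t}\le4W$ for all $t$, so $\|z\|_{s}\le2$ by convexity.
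\end{proof}

\section{Quasi-Self-Concordant Optimization}

\begin{algorithm}[ht]
\caption{Minimizing $h$ subject to $Nx=v$ (scaled so that $C=1$, $R\ge1$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $x=x^{(0)}$, $\nu=\epsilon$, and $w$ as in Lemma~\ref{lem:lewis}
\WHILE{$\nu\ge\epsilon$}
\STATE $g=f'(Ax-b)$, $H=f''(Ax-b)$, $M=\nu/R$
\STATE Let $A\Delta$, with $N\Delta=0$, be the output of $\Doubling\big(-g/M,\,H/(3M)\big)$
\STATE \textbf{if} $h(x+\Delta/24)\le h(x)-M/48$ \textbf{then} $x\gets x+\Delta/24$, $\nu\gets2\nu$ \hfill$\triangleright$ \emph{accept}
\STATE \textbf{else} $\nu\gets\nu/2$ \hfill$\triangleright$ \emph{reject}
\ENDWHILE
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\textbf{Notation:} We write $G=h(x)-h(x^{*})$ for the current gap in Algorithm~\ref{alg:main}. The iterate $x$ stays feasible and $G$ never increases, so $\|Ax-Ax^{*}\|_{\infty}\le R$ throughout.

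\textbf{Our approach:} The algorithm carries a single guess $\nu$ for $G$ from one iteration to the next. The following lemma says that any guess that is not too large succeeds. Its proof, in Appendix~\ref{sec:progress}, applies Lemma~\ref{lem:doubling} with $u$ a multiple of $A(x^{*}-x)$.

\begin{lem}\label{lem:progress}
Every iteration that starts with $\nu\le G$ is accepted.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each iteration solves one subproblem, so it remains to count iterations. Call an iteration \emph{early} if it starts with $G>2\nu$, and \emph{late} otherwise. An acceptance preserves the inequality $G\le2\nu$, and by Lemma~\ref{lem:progress} this inequality holds after every rejection. So the early iterations come first. They are all accepted and each doubles $\nu$, so there are at most $\log_{2}(1+G_{0}/\epsilon)$ of them.

A late accepted iteration starts with $G+\epsilon\le3\nu$ and lowers $G$ by at least $\nu/(48R)$. It therefore multiplies $G+\epsilon$ by at most $1-1/(144R)$. Since $G+\epsilon\ge\epsilon$, there are at most $144R\ln(1+G_{0}/\epsilon)$ such iterations.

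The loop stops as soon as the rejections outnumber the acceptances, so it runs $O(1+R\log(1+G_{0}/\epsilon))$ times. Its last iteration is a rejection with $\nu=\epsilon$, and so $G<\epsilon$ by Lemma~\ref{lem:progress}. Undoing the scaling replaces $R$ by $\max\{1,CR\}$.
\end{proof}

\appendix

\section{Analysis of the Trust-Region Step}\label{sec:progress}

We start with the standard Taylor bounds for QSC functions \cite{Bac10}.

\begin{fact}\label{fact:taylor}
Let $g=f'(Ax-b)$ and $H=f''(Ax-b)$. If $\|A\Delta\|_{\infty}\le1$, then
\[
\tfrac{1}{3}\|A\Delta\|_{H}^{2}\le h(x+\Delta)-h(x)-\langle g,A\Delta\rangle\le\|A\Delta\|_{H}^{2}.
\]
\end{fact}
\begin{proof}
Since $|f'''|\le f''$, the function $e^{t}f''(t)$ is nondecreasing and $e^{-t}f''(t)$ is nonincreasing. Hence $e^{-\theta}f''(\alpha)\le f''(\alpha+\theta\beta)\le e^{\theta}f''(\alpha)$ for $|\beta|\le1$ and $\theta\ge0$. The Taylor remainder $\beta^{2}\int_{0}^{1}(1-\theta)f''(\alpha+\theta\beta)\,d\theta$ thus lies between $e^{-1}\beta^{2}f''(\alpha)$ and $(e-2)\beta^{2}f''(\alpha)$. Now sum over the coordinates.
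\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $y=A(x^{*}-x)/R$ and $a=-\langle g,y\rangle$. Then $y\in L$ and $\|y\|_{\infty}\le1$. By Fact~\ref{fact:taylor}, convexity of $h$, and $R\ge1$,
\[
-a+\tfrac{1}{3}\|y\|_{H}^{2}\le h\Big(x+\frac{x^{*}-x}{R}\Big)-h(x)\le-\frac{G}{R}\le-M.
\]
So $a\ge M$ and $\|y\|_{H}^{2}\le3a$. With $c=-g/M$ and $s=H/(3M)$, the vector $u=(M/a)y$ satisfies $\langle c,u\rangle=1$, $\|u\|_{\infty}\le1$ and $\|u\|_{s}^{2}\le M/a\le1$. Lemma~\ref{lem:doubling} now gives $\langle g,A\Delta\rangle=-M$, $\|A\Delta\|_{\infty}\le3$ and $\|A\Delta\|_{H}^{2}\le12M$. By Fact~\ref{fact:taylor},
\[
h(x+\Delta/24)-h(x)\le-\frac{M}{24}+\frac{12M}{24^{2}}=-\frac{M}{48}.\qedhere
\]
\end{proof}

\section{Computing the Lewis Weights}\label{sec:lewis}

We use the averaged fixed point iteration and the telescoping argument of \cite{CCLY19}, with one Gaussian sample per round.

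\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Let $T=\lceil\log_{2}((n+1)/\delta)\rceil\ge2$ and $q^{(0)}=1/n$. For $t=0,\dots,T-1$, draw a standard Gaussian vector $\zeta^{(t)}$ of the Euclidean space $(L,\|\cdot\|_{q^{(t)}})$. This takes three solver calls (Appendix~\ref{sec:affine}). Set
\[
q^{(t+1)}=q^{(t)}(\zeta^{(t)})^{2}+\frac{1}{n},\qquad\text{and finally}\qquad w=\frac{2^{12}}{T}\sum_{t<T}q^{(t)}\ge\frac{1}{n}.
\]

\emph{Total weight.} The sum $X=\sum_{t<T}\|\zeta^{(t)}\|_{q^{(t)}}^{2}$ is chi-squared with at most $dT$ degrees of freedom, so $\mathbb{E}e^{X/4}\le2^{dT/2}$. By Markov's inequality, $X\le5dT$ except with probability at most $2^{-T}$. In that case $\sum_{t\le T}\|q^{(t)}\|_{1}=X+T+1\le7dT$, and so $\|w\|_{1}=O(d)$.

\emph{Norm comparison.} Fix a coordinate $i$ that does not vanish identically on $L$, and let $\ell_{t}=\max_{0\ne z\in L}z_{i}^{2}/\|z\|_{q^{(t)}}^{2}$. Given the earlier rounds, $\zeta_{i}^{(t)}$ is a centered normal with variance $\ell_{t}$. Hence the variables $\gamma_{t}=\zeta_{i}^{(t)}/\sqrt{\ell_{t}}$ are independent standard normals. We have $\mathbb{E}|\gamma_{t}|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt{\pi}<2$, so $\prod_{t<T}|\gamma_{t}|^{-1/2}\le4^{T}$ except with probability at most $2^{-T}$.

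With probability at least $1-(n+1)2^{-T}\ge1-\delta$, this holds for every such $i$, and also $X\le5dT$. The update rule then gives $\prod_{t<T}(\zeta_{i}^{(t)})^{2}\le q_{i}^{(T)}/q_{i}^{(0)}\le7ndT\le2^{4T}$, and therefore $\prod_{t<T}\ell_{t}\le2^{4T}\cdot4^{4T}=2^{12T}$. By the AM-GM inequality, every $z\in L$ satisfies
\[
z_{i}^{2}\le\prod_{t<T}\big(\ell_{t}\|z\|_{q^{(t)}}^{2}\big)^{1/T}\le\frac{2^{12}}{T}\sum_{t<T}\|z\|_{q^{(t)}}^{2}=\|z\|_{w}^{2}.\qedhere
\]
\end{proof}

If exact leverage scores are available, one can use the variance $\ell_{t}$ in place of $(\zeta_{i}^{(t)})^{2}$. The same calculation applies, and the whole algorithm becomes deterministic.

\section{Least Squares with Affine Constraints}\label{sec:affine}

Suppose that $\ker A\subseteq\ker N$, as is the case when $A$ has full column rank. Given $p>0$ and $c\in\R^{n}$, let $K=A^{\top}\mathrm{diag}(p)A$. Three solver calls compute
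\[
\mu=(NK^{+}N^{\top})^{+}NK^{+}A^{\top}c,\qquad\Delta=K^{+}(A^{\top}c-N^{\top}\mu),\qquad y=A\Delta.
\]
Since $NK^{+}A^{\top}c\in\im(N(K^{+})^{1/2})=\im(NK^{+}N^{\top})$, we have $N\Delta=0$, so $y\in L$. Since $\im N^{\top}\subseteq\im A^{\top}=\im K$, we have $K\Delta=A^{\top}c-N^{\top}\mu$. Taking inner products with vectors of $\ker N$ shows that
\[
\langle y,z\rangle_{p}=\langle c,z\rangle\qquad\text{for all }z\in L.
\]
This provides both operations that we need.
\begin{itemize}
\item The set $V=\{z\in L:\langle y,z\rangle_{p}=1\}$ is empty if $y=0$. Otherwise its point of least norm is $y/\|y\|_{p}^{2}$, by Cauchy-Schwarz.
\item Take $c=\sqrt{p}\,\xi$ with $\xi$ standard Gaussian in $\R^{n}$. For each $z\in L$, the variable $\langle y,z\rangle_{p}$ is a centered normal with variance $\|z\|_{p}^{2}$. So $y$ is a standard Gaussian vector of $(L,\|\cdot\|_{p})$.
\end{itemize}

If $A$ is rank-deficient and $\ker A\not\subseteq\ker N$, first append to $A$ a maximal independent set of rows of $N$, and pad $b$ with zeros. On the feasible set this adds a constant to $h$ and does not affect $R$. It at most doubles $n$, and the enlarged matrix, which is then used in the linear systems, satisfies $\ker A\subseteq\ker N$.

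\end{document}
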